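\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\W}{\mathcal W}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}

\title[Quasi-variational inequalities with noncompact feedback]{Evolution quasi-variational inequalities with noncompact and nonmonotone isotropic feedback: existence and optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study evolution quasi-variational inequalities whose feedback term is neither monotone nor compact. The feedback law is isotropic and coercive with $p$-growth. Its magnitude is otherwise an arbitrary nonnegative continuous function of the rate, and it may depend on the solution in a completely continuous way. Our first goal is to prove existence for all finite energy data, with compactness replaced by an oscillation condition on the linear part. In the parabolic case, solution-dependent constraints containing a fixed ball are also allowed. We obtain global weak solutions for a homogeneous isotropic three-dimensional elastic body, without bulk viscosity, in bilateral contact along a curved surface with any such slip and slip-rate dependent friction law ($1<p\le4$). We also obtain them for planar incompressible fluids with any such flow curve ($p\ge2$). Our second goal concerns unconstrained problems with solution-independent laws. Optimal controls exist on compact admissible sets, although the solution set need not be closed, and costs that are uniformly continuous in the energy norm detect only the two monotone envelopes of the law.
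\end{abstract}

\maketitle

\section{Introduction}

Since the beginnings of the theory of evolution variational inequalities (see Lions~\cite{Lions} and Duvaut--Lions~\cite{DL}), nonlinear terms have been handled by monotonicity or by compactness. Zeng--R\u adulescu~\cite{ZR} combined the two methods to solve the quasi-variational inequality
\begin{equation}\label{ZR}
\langle\mathscr Lx+\mathscr F(x)-\mathscr E,w-x\rangle+\langle\xi,\gamma(w-x)\rangle\ge\Psi(x,x)-\Psi(x,w)\quad\text{for all }w\in\mathscr M(x)\cap D(\mathscr L),
\end{equation}
with $x\in\mathscr M(x)\cap D(\mathscr L)$ and $\xi\in\mathscr G(\gamma x)$. There $\mathscr L$ and $\mathscr F$ are monotone. One of the advances of~\cite{ZR} is that $\gamma$ has to be compact only on the graph space of $\mathscr L$. The model bifunction $\Psi(x,w)=\int\theta(x)|w|^\beta$ relies on a compact embedding too. Under these assumptions the solution set is weakly compact, and the data, including the feedback law, can be optimized.

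It is natural to ask whether compactness can be dropped altogether, because two basic models have neither property:
\begin{itemize}
\item an elastic body whose friction coefficient decreases on some range of slip rates, where $\gamma x$ is the trace of a velocity that the energy controls only in $L^2$;
\item a fluid whose stress decreases on some range of shear rates, where $\gamma x$ is the symmetric gradient of the velocity.
\end{itemize}
In both models the law may also depend on the unknown solution.

To formulate the problem, let $V\subset H\subset V^*$ be an evolution triple, $\Gamma$ a finite measure space and $1<p<\infty$. Let $A\colon V\to V^*$ and $\gamma\colon V\to L^p(\Gamma;\R^m)$ be bounded and linear. Put $\Sigma_t=\Gamma\times(0,t)$, $\Sigma=\Sigma_T$, $Y=L^p(\Sigma;\R^m)$, $\HH=L^2(0,T;H)$ and
\[
\W=\{u\in L^2(0,T;V)\mid u'\in\HH,\ (\gamma u)'\in Y,\ u''\in L^{\min\{2,p'\}}(0,T;V^*)\},
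\]
with the graph norm. We write $\gamma u'$ for $(\gamma u)'$. For $v\in\R^m\setminus\{0\}$ let $\hat v=v/|v|$ and $\Sgn v=\{\hat v\}$. Let $\hat0=0$, and let $\Sgn0$ be the closed unit ball.

\begin{problem}\label{P}
Given $(u_0,u_1,f)\in V\times H\times\HH$, find $u\in\W$, $\xi\in Y^*$ and $\eta\in\mathscr G(u)$ such that $u(0)=u_0$, $u'(0)=u_1$, $u'\in\mathscr M(u)$, $u''+Au+\gamma^*\xi\in\HH$ and
\begin{gather}
\xi\in\mu[u](\cdot,|\gamma u'|)\Sgn(\gamma u')\quad\text{a.e. in }\Sigma,\label{law}\\
(u''+Au+\gamma^*\xi+\eta-f,\,w-u')_\HH\ge0\quad\text{for all }w\in\mathscr M(u).\label{qvi}
\end{gather}
\end{problem}

When $A=0$, this is a first order problem for $x=u'$. It has the form~\eqref{ZR} with the bifunction $\Psi(x,w)=\int_\Sigma\mu[u](\cdot,|\gamma x|)|\gamma w|$, but $\gamma$ is no longer compact.

The first contribution of this paper is an existence theorem for Problem~\ref{P} (Theorem~\ref{main}). The law is continuous and coercive, and it need not satisfy any monotonicity, relaxed monotonicity or smallness condition. Compactness is replaced by the requirement that the multipliers $\xi$ cannot follow one particular pattern of oscillations in each direction. The solutions satisfy~\eqref{law} itself, with no Young measure, and they obey the energy equality. The second contribution concerns the other two conclusions of~\cite{ZR}. For solution-independent laws and no constraints, optimal controls still exist, but compactness of the solution set fails. Moreover, a decreasing branch of the law cannot be identified from measurements in the energy norm (Theorem~\ref{control}). These results complement~\cite{ZR}, where $\mathscr L$, $\mathscr F$ and $\mathscr G$ need not have our special structure.

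We mention the closest published work. Elastodynamics with a prescribed friction bound is a monotone problem~\cite{DL}. For nonmonotone slip-rate dependence, Ionescu~\cite{Io} treated a one-dimensional elastic slab and a three-dimensional viscoelastic body. Kuttler--Shillor~\cite{KS} and Mig\'orski--Ochal--Sofonea~\cite{MOS} also use viscosity, which makes the trace of the velocity compact. Dependence on the slip alone was studied by Ionescu--Nguyen--Wolf~\cite{INW}. For fluids, the theory of weak solutions rests on monotonicity~\cite{BGMS,Lions}; for measure-valued solutions see~\cite{MNRR}. H\"ollig~\cite{Ho}, Zhang~\cite{Zh} and Kim--Yan~\cite{KY} constructed exact solutions of scalar forward-backward equations for special profiles and regular data.

From~\cite{KY,Zh} we take the idea of solving a monotone modification first and then adding oscillations. The use of controlled weak convergence to obtain strong convergence comes from convex integration, see M\"uller--\v Sver\'ak~\cite{MS}. Solving a nonconvex inclusion through a continuous selection and a fixed point goes back to Antosiewicz--Cellina~\cite{AC}. Our construction has two further features. After each oscillation, all errors are removed by solving a new monotone problem, so that no regularity theory is needed. Also, every step is continuous in a parameter, which gives a variational selection to which the fixed point scheme of~\cite{ZR} applies.

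We end the preliminaries with the Kakutani--Fan--Glicksberg theorem~\cite{Gl} in the form that we use. The symbol $\wto$ denotes weak convergence.

\begin{theorem}\label{KFG}
Let $P$ be a nonempty, bounded, closed and convex subset of a separable reflexive Banach space. Every map $\mathcal Q\colon P\to2^P$ with nonempty convex values and sequentially weakly closed graph has a fixed point.
\end{theorem}

Section~\ref{S2} proves the existence theorem. Section~\ref{S3} treats diffusion, elastodynamics and fluids. Section~\ref{S4} is devoted to optimal control, and Section~\ref{S5} gives conclusions.

\section{Existence results}\label{S2}

We impose the following conditions on the data.

\begin{enumerate}
\item[H($V$):] $V$ is separable and reflexive, $L^1(\Gamma)$ is separable, $A$ is symmetric and nonnegative, and $\|w\|_V\le C(\|w\|_H+\langle Aw,w\rangle^{1/2}+\|\gamma w\|_{L^p})$ for all $w\in V$.

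\item[H($\mu$):] For each $z\in\W$, $\mu[z]\colon\Sigma\times[0,\infty)\to[0,\infty)$ is a Carath\'eodory function with
\begin{equation}\label{growth}
c_\mu r^{p-1}-d_\mu\le\mu[z](\omega,r)\le d_\mu(1+r^{p-1}),
\end{equation}
where $c_\mu,d_\mu>0$ are fixed. If $z_k\wto z$ in $\W$, then $\max_{r\le R}|\mu[z_k](\cdot,r)-\mu[z](\cdot,r)|\to0$ in measure for every $R$.

\item[H($\gamma$):] For each unit vector $a\in\R^m$ there are measurable functions $s_k\colon\Sigma\to[-1,1]$, with $s_k\wto0$ and $s_k^2\wto\frac12$ in $L^2(\Sigma)$, such that $s_k\,a\cdot\xi_k\wto0$ in $L^{p'}(\Sigma)$ for every bounded sequence $(u_k,\xi_k,g_k)$ in $\W\times Y^*\times\HH$ of solutions of
\begin{equation}\label{lin}
u''+Au+\gamma^*\xi=g.
\end{equation}

\item[H($\mathscr G$):] $\mathscr G\colon\W\to2^\HH$ has nonempty convex values, bounded range and sequentially weakly closed graph.

\item[H($\mathscr M$):] The sets $\mathscr M(z)\subset\HH$ are closed and convex, and they contain the ball of radius $d_0>0$ about $0$. If $z_k\wto z$ in $\W$, then $\mathscr M(z_k)\to\mathscr M(z)$ in the sense of Mosco.

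\item[H($0$):] One of the following holds:
\begin{enumerate}
\item[(i)] $p\ge2$, the embedding $V\subset H$ is compact, and $\|w\|_V\le C\|\gamma w\|_{L^p}$ on $V$ (the parabolic case);
\item[(ii)] $\mathscr M\equiv\HH$ and the range of $\mathscr G$ is relatively compact in $\HH$.
\end{enumerate}
\end{enumerate}

\begin{remark}\label{rem}\rm
The space $\W$ is separable and reflexive. Condition H($\mu$) holds for
\[
\mu[z](\omega,r)=\mu_0(\omega,(\mathcal Kz)(\omega),r)
\]
if $\mathcal K\colon\W\to L^1(\Sigma;\R^l)$ is linear and compact and $\mu_0\ge0$ is a Carath\'eodory function with the bounds~\eqref{growth}. An example with $p=2$ is the Stribeck law $\mu_0(s,r)=F(s)(1+be^{-r/r_0})+\varepsilon r$, where $F\ge0$ is bounded and continuous and $b,r_0,\varepsilon>0$ are arbitrary. Condition H($\gamma$) involves only the linear part of the problem. It resembles the definition of narrow operators by Plichko--Popov~\cite{PP}.
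\end{remark}

The main result is the following.

\begin{theorem}\label{main}
Assume {\rm H($V$), H($\mu$), H($\gamma$), H($\mathscr G$), H($\mathscr M$)} and {\rm H($0$)}. Then Problem~\ref{P} has a solution for all $(u_0,u_1,f)\in V\times H\times\HH$. Moreover, $u\in C([0,T];V)\cap C^1([0,T];H)$, and the energy equality~\eqref{energy} holds for $0\le s<t\le T$ with $g=u''+Au+\gamma^*\xi$.
\end{theorem}

Throughout, $v$ stands for $\gamma u'$, $v_k$ for $\gamma u_k'$, and so on. We put
\[
E_u(t)=\tfrac12\|u'(t)\|_H^2+\tfrac12\langle Au(t),u(t)\rangle,\qquad\|u\|_{\mathcal E}=\sup_t\,(2E_u(t))^{1/2}.
\]

\begin{lemma}\label{Len}
Let $(u,\xi,g)\in\W\times Y^*\times\HH$ satisfy~\eqref{lin}. Then $(u,u')\colon(0,T]\to V\times H$ is bounded and continuous, and
\begin{equation}\label{energy}
E_u(t)-E_u(s)=\int_s^t(g,u')_H-\int_s^t\!\!\int_\Gamma\xi\cdot v\qquad(0<s<t\le T).
\end{equation}
If $u(0)=u'(0)=0$, both assertions extend to $s=0$.
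\end{lemma}

\begin{proof}
Mollify in time with a kernel supported in $(0,\varepsilon)$. The functions $u_\varepsilon$ are smooth with values in $V$ on $[\varepsilon,T]$, so they and their differences satisfy~\eqref{energy} with mollified data. Fix $t_0>0$. On $[t_0,T]$, both the oscillation and the integral of $E_{u_\varepsilon-u_\delta}$ tend to zero as $\varepsilon,\delta\to0$. Also $u_\varepsilon\to u$ in $H$ and $\gamma u_\varepsilon\to\gamma u$ in $L^p$, uniformly on $[t_0,T]$. By H($V$), $(u_\varepsilon,u_\varepsilon')$ converges uniformly in $V\times H$ there. This gives continuity and~\eqref{energy}, and then boundedness.

In particular, $(u,u')$ is weakly continuous at $0$. If the initial data vanish, the extension of $(u,\xi,g)$ by zero is therefore a solution of the same class on $(-1,T)$, and we apply the first part to it.
\end{proof}

Next we associate monotone laws with a continuous function $\mu=\mu(r)\ge0$ satisfying~\eqref{growth}. Let $\Theta(s)=(1+e^{-s})^{-1}$. For $\theta\in\R$, define
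\begin{gather*}
\mu^-(r)=\min_{s\ge r}\mu(s),\qquad\mu^+(r)=\max_{0\le s\le r}\mu(s),\\
\kappa_\theta(r)=(1-\Theta(r-\theta))\mu^-(r)+\Theta(r-\theta)\mu^+(r).
\end{gather*}
We call $\mu^\pm$ the \emph{envelopes} of $\mu$. They are nondecreasing, and $\mu^\pm$ and $\kappa_\theta$ satisfy~\eqref{growth}. A \emph{plateau} is a nondegenerate closed interval on which $\mu^-$ and $\mu^+$ are equal and constant. We also set
\begin{gather*}
\beta(r)=\arctan(\kappa_0(r)-\kappa_0(0)),\qquad Z(v)=\beta(|v|)\hat v,\\
D_\theta(r)=\min\big\{1,\ r,\ \dist\big((r,\kappa_\theta(r)),\operatorname{graph}\mu\big)\big\}.
\end{gather*}
The number $D_\theta$ measures how far the monotone law is from the true one. The bounded map $Z$ will recover $v$ outside the plateaus. All these quantities are jointly continuous in their arguments and in $\mu$, for locally uniform convergence of laws satisfying~\eqref{growth}.

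\begin{lemma}\label{Lpt}
\begin{enumerate}
\item[(i)] $\kappa_\theta$ is nondecreasing, and it is constant on $[r,r']$, $r<r'$, exactly when this interval is a plateau. If $Z(v)=Z(w)$ and $v\ne w$, then $|v|$ and $|w|$ lie in a common plateau. Also, $D_\theta\le\mu^+-\mu^-$.

\item[(ii)] If $|\tau|<D_\theta(r)$, then $\mu^-(r+\tau)<\kappa_\theta(r)<\mu^+(r+\tau)$. There is a unique $\theta'$ with $\kappa_{\theta'}(r+\tau)=\kappa_\theta(r)$, and it depends continuously on $(\mu,\theta,r,\tau)$.

\item[(iii)] Let nondecreasing functions $\kappa^k\ge0$ converge locally uniformly to $\kappa$, where $\kappa$ is $\beta$ or some $\kappa_\theta$. Suppose that $w_k\to w$, $\chi_k\in\kappa^k(|w_k|)\Sgn w_k$, $\xi_k\in\kappa^k(|v_k|)\Sgn v_k$ and $(\xi_k-\chi_k)\cdot(v_k-w_k)\to0$. Then $(v_k)$ is bounded, and each limit point $v$ satisfies $Z(v)=Z(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $b=\Theta(r-\theta)<b'=\Theta(r'-\theta)$. Then $\kappa_\theta(r')-\kappa_\theta(r)$ equals
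\[
(1-b')(\mu^-(r')-\mu^-(r))+b'(\mu^+(r')-\mu^+(r))+(b'-b)(\mu^+(r)-\mu^-(r)).
\]
The three terms are nonnegative, which proves the first claim. If $Z(v)=Z(w)$ and $v\ne w$, then either $\beta$ takes the same value at $|v|\ne|w|$, or it vanishes at $|v|=|w|>0$. In both cases we obtain a plateau. Finally, $\mu$ and $\kappa_\theta$ both lie between $\mu^-$ and $\mu^+$.

(ii) Let $\ell=\kappa_\theta(r)$ and $I=(r-D_\theta(r),r+D_\theta(r))$. By (i), $\mu^-(r)<\ell<\mu^+(r)$. The function $\mu-\ell$ has no zero in $I$. If $\mu>\ell$ on $I$, then $\mu^+>\ell$ on $I$. The minimum defining $\mu^-(r)$ is then attained to the right of $I$, so $\mu^-<\ell$ on $I$. The case $\mu<\ell$ is symmetric. Now $\theta'$ is given by
\[
\Theta(r+\tau-\theta')=\frac{\ell-\mu^-(r+\tau)}{\mu^+(r+\tau)-\mu^-(r+\tau)}.
\]

(iii) For $r=|v|$, $r'=|w|$, $n\in\Sgn v$ and $n'\in\Sgn w$, we have
\begin{equation}\label{mono}
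(\kappa(r)n-\kappa(r')n')\cdot(v-w)=(\kappa(r)-\kappa(r'))(r-r')+(\kappa(r)r'+\kappa(r')r)(1-n\cdot n').
\end{equation}
Both terms on the right are nonnegative, and the same holds for $\kappa^k$. Choose $R>|w|$ with $\kappa(R)>\kappa(|w|)$. The first term shows that $|v_k|<R$ for large $k$. At a limit point both terms vanish. Hence $\kappa(r)=\kappa(r')$, and $\beta(r)=\beta(r')$ by (i). If this last number is positive, then $r$, $r'$ and $\kappa(r)$ are positive, so $\hat v=\hat w$.
\end{proof}

We now freeze the dependence on the solution. Let $\mathcal D_2\subset\HH$ be nonempty, bounded, closed and convex, and suppose that it is compact unless H($0$)(i) holds. Let $\mathcal D_1$ be a closed ball of $\W$. With the weak topology, $P=\mathcal D_1\times\mathcal D_2$ is a compact metric space. For $y=(z,g)\in P$, put $\mu_y=\mu[z]$. Let $\mathscr R_y$ be the set of pairs $(u,\xi)\in\W\times Y^*$ that satisfy~\eqref{lin} with initial data $(u_0,u_1)$. The functions $\kappa_{y,\theta}$, $Z_y$ and $D_{y,\theta}$ are formed from $\mu_y(\omega,\cdot)$ at each $\omega\in\Sigma$.

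\begin{problem}\label{Paux}
Given $y\in P$ and a measurable function $\theta\colon\Sigma\to\R$, find $(u,\xi)\in\mathscr R_y$ such that $\xi\in\kappa_{y,\theta}(|v|)\Sgn v$ a.e. in $\Sigma$.
\end{problem}

We call the solutions of these monotone problems \emph{subsolutions}. Let $\Xi$ be the set of the multipliers $\xi$ of all subsolutions.

\begin{lemma}\label{LP}
The following properties hold.
\begin{enumerate}
\item[(P1)] If $(u,\xi),(\bar u,\bar\xi)\in\mathscr R_y$, then $E_{u-\bar u}(t)=-\int_{\Sigma_t}(\xi-\bar\xi)\cdot(v-\bar v)$.

\item[(P2)] Problem~\ref{Paux} is solvable, and $u$ is unique. The set of all subsolutions is bounded in $\W\times Y^*$.

\item[(P3)] If $y_k\to y$, $(u_k,\xi_k)\in\mathscr R_{y_k}$ and $(u_k,\xi_k)\wto(u,\xi)$, then $(u,\xi)\in\mathscr R_y$ and $\limsup\langle\xi_k,v_k\rangle\le\langle\xi,v\rangle$.

\item[(P4)] For each unit vector $a$ there are $s_k\colon\Sigma\to[-1,1]$ with $s_k\wto0$, $s_k^2\wto\frac12$ and $\sup_{\xi\in\Xi}|\int_\Sigma\chi s_k\,a\cdot\xi|\to0$ for every $\chi\in L^p(\Sigma)$.
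\end{enumerate}
The bound in {\rm(P2)} is independent of $\mathcal D_1$. For every pair in $\mathscr R_y$, the conclusions of Lemma~\ref{Len} extend to $s=0$.
\end{lemma}

\begin{proof}
Property (P1) follows from Lemma~\ref{Len}. Together with~\eqref{mono}, it gives the uniqueness in (P2).

For existence, write $\kappa=\kappa_{y,\theta}$ and $J(v)=\int_\Sigma\int_0^{|v|}\kappa(r)\,dr$. The required inclusion is $\xi\in\partial J(v)$. Take Galerkin approximations $u_n$ of~\eqref{lin}, with strongly convergent initial data and
\[
\xi_n=\kappa(|v_n|)\,v_n/\max\{|v_n|,1/n\}.
\]
Then $\xi_n=J_n'(v_n)$ for convex functionals $J_n$ with $|J_n-J|\le C/n$. The energy equality,~\eqref{growth} and H($V$) bound $(u_n,u_n',v_n,\xi_n)$ in $L^\infty(0,T;V\times H)\times Y\times Y^*$, independently of $z$, $\theta$ and $g\in\mathcal D_2$. A subsequence converges weakly$^*$ to a pair $(u,\xi)\in\mathscr R_y$, with $(u_n(t),u_n'(t))\wto(u(t),u'(t))$ for every $t$. Equation~\eqref{lin} bounds $u''$.

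We have $E_u(t)\le E_u(0)+C\sqrt t$. With weak continuity and H($V$), this shows that $(u,u')$ is strongly continuous at $0$. So~\eqref{energy} holds with $s=0$, and the weak lower semicontinuity of the energy at time $T$ gives $\limsup\langle\xi_n,v_n\rangle\le\langle\xi,v\rangle$. Passing to the limit in $J_n(w)\ge J_n(v_n)+\langle\xi_n,w-v_n\rangle$, we obtain $\xi\in\partial J(v)$. This proves (P2). Any other pair in $\mathscr R_y$ differs from this one by a solution with zero initial data, which proves the last assertion of the lemma.

In (P3), the linear equation and the initial conditions pass to the limit. Lemma~\ref{Len}, applied to $u_k-u$, gives
\[
\langle\xi_k-\xi,v_k-v\rangle\le(g_k-g,u_k'-u')_\HH.
\]
If $\mathcal D_2$ is compact, then $g_k\to g$ in $\HH$. Under H($0$)(i), the $u_k'$ are bounded in $L^p(0,T;V)$, and $u_k'\to u'$ in $\HH$ by the Aubin--Lions lemma. In both cases the right side tends to zero. Finally, (P4) follows from H($\gamma$) and (P2).
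\end{proof}

The next three lemmas and Proposition~\ref{sel} use only that $P$ is a compact metric space, that $\mu_y$ satisfies~\eqref{growth} and is continuous in $y$ as in H($\mu$), and that the sets $\mathscr R_y$ of pairs with initial data $(u_0,u_1)$ satisfy (P1)--(P4).

A family $(\theta(y))_{y\in P}$ of real measurable functions is \emph{admissible} if it is continuous in $y$ for convergence in measure. For such a family, let $(u(y),\xi(y))$ solve Problem~\ref{Paux}. Its \emph{defect} is $d(y)=D_{y,\theta(y)}(|v(y)|)$.

\begin{lemma}\label{Lcont}
Let $\theta$ be admissible and $y_k\to y$. Then $u(y_k)\wto u(y)$ in $\W$. Along a subsequence, $Z_{y_k}(v(y_k))\to Z_y(v(y))$ and $d(y_k)\to d(y)$ a.e. in $\Sigma$, and $v(y_k)\to v(y)$ a.e. in $\{d(y)>0\}$.
\end{lemma}

\begin{proof}
Write $(u_k,\xi_k)=(u(y_k),\xi(y_k))$. Pass to a subsequence such that $(u_k,\xi_k)\wto(u,\xi)$ and, for a.e. $\omega$, $\theta(y_k)\to\theta(y)$ and $\mu_{y_k}\to\mu_y$ locally uniformly. Then $\kappa^k:=\kappa_{y_k,\theta(y_k)}$ converges locally uniformly to $\kappa:=\kappa_{y,\theta(y)}$.

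Let $w\in Y$ and let $n\in\Sgn w$ be measurable. By dominated convergence, $\chi_k:=\kappa^k(|w|)n$ converges to $\chi:=\kappa(|w|)n$ in $Y^*$. By~\eqref{mono} and (P3),
\begin{equation}\label{minty}
0\le\limsup\langle\xi_k-\chi_k,v_k-w\rangle\le\langle\xi-\chi,v-w\rangle.
\end{equation}
Since $\partial J$ is maximal monotone, $\xi\in\partial J(v)$. Hence $u=u(y)$, and the whole sequence $u(y_k)$ converges weakly.

Now take $(w,\chi)=(v,\xi)$ in~\eqref{minty}. The nonnegative functions $(\xi_k-\chi_k)\cdot(v_k-v)$ tend to zero in $L^1$, and so a.e. along a subsequence. The remaining claims follow from Lemma~\ref{Lpt}(iii) and (i), because the defect vanishes on plateaus.
\end{proof}

\begin{lemma}\label{Losc}
Let $e(y)\colon\Sigma\to\R^m$ be continuous in $y$ for convergence in measure, with $|e(y)|\le1$. For each $\varepsilon>0$ there is a family $\phi(y)=s(y)e(y)$, with scalar $|s(y)|\le1$, which is continuous in the same sense and satisfies
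\[
\Big|\int_{\Sigma_t}\xi\cdot\phi(y)\Big|\le\varepsilon,\qquad\int_\Sigma|\phi(y)|^2\ge c_m\int_\Sigma|e(y)|^2-\varepsilon
\]
for all $y\in P$, $t\le T$ and $\xi\in\Xi$. Here $c_m=5^{-m}/2$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $4\delta\|\xi\|_{L^1}\le\varepsilon$ on $\Xi$. Let $a_1,\dots,a_N$ be a maximal $\delta$-separated subset of the unit sphere. Let $(\psi_i)$ be a continuous partition of unity on the sphere, with $\psi_i$ supported within distance $2\delta$ of $a_i$. By comparison of volumes, at most $5^m$ of the $\psi_i$ are nonzero at any point. Put $\chi_i=\psi_i(\hat e)|e|$. Then $\sum\chi_i=|e|$ and $\sum\chi_i^2\ge5^{-m}|e|^2$. We take
\[
\phi=\sum_is^i\,\psi_i(\hat e)\,e,
\]
where $s^i$ is a member, independent of $y$, of the sequence that (P4) gives for $a_i$. This is a continuous function of $e$. Moreover, $|\phi-\sum s^i\chi_ia_i|\le2\delta$ and $|\phi|^2=(\sum s^i\chi_i)^2$.

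As $y$ and $t$ vary, the functions $\chi_i\mathbf 1_{\Sigma_t}$ and $\chi_i\chi_j$ range over compact subsets of $L^p$ and $L^2$. The limits in (P4) are uniform on compact sets of test functions. We may therefore choose $s^1,\dots,s^N$ successively so that all the integrals
\[
\int_{\Sigma_t}\chi_js^j\,a_j\cdot\xi,\qquad\int_\Sigma\big((s^j)^2-\tfrac12\big)\chi_j^2,\qquad\int_\Sigma s^is^j\chi_i\chi_j\quad(i<j)
\]
have modulus at most $\varepsilon/(2N^2)$. Both estimates follow.
\end{proof}

The next lemma is the key step. It changes $v$ by an amount controlled from below by the defect, while $u$ hardly moves.

\begin{lemma}\label{Lpert}
For every admissible $\theta$ and every $\varepsilon>0$ there is an admissible $\bar\theta$ whose subsolutions satisfy, for all $y\in P$,
\[
\|\bar u(y)-u(y)\|_{\mathcal E}\le\varepsilon,\qquad\int_\Sigma d(y)\min\{1,|\bar v(y)-v(y)|\}\ge c_m\int_\Sigma d(y)^2-\varepsilon.
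\]
\end{lemma}

\begin{proof}
We omit the argument $y$ when possible. Fix $\delta>0$ with $4\delta|\Sigma|\le\varepsilon$, and put $e=\max\{d-\delta,0\}\hat v$. By Lemma~\ref{Lcont}, $e$ is continuous in $y$ in measure. Let $\phi_k$ be given by Lemma~\ref{Losc} with accuracy $1/k$. Put $w_k=v+\phi_k$ and $\tau_k=\phi_k\cdot\hat v$, so that $|\tau_k|\le\max\{d-\delta,0\}$.

Where $d=0$, let $\theta_k=\theta$. Where $d>0$, use Lemma~\ref{Lpt}(ii) to define $\theta_k$ by
\[
\kappa_{y,\theta_k}(|v|+\tau_k)=\kappa_{y,\theta}(|v|).
\]
Then $\theta_k=\theta$ on $\{d\le\delta\}$. Hence Lemmas~\ref{Lcont} and~\ref{Lpt}(ii) show that $\theta_k$ is admissible. Since $d\le|v|$, the vector $w_k$ has the direction of $v$, and
\[
\xi\in\kappa_{y,\theta_k}(|w_k|)\Sgn w_k\quad\text{a.e. in }\Sigma.
\]

Let $(u_k,\xi_k)$ be the subsolutions for $\theta_k$. By (P1),
\begin{equation}\label{key}
E_{u_k-u}(t)+\int_{\Sigma_t}(\xi_k-\xi)\cdot(v_k-w_k)=-\int_{\Sigma_t}(\xi_k-\xi)\cdot\phi_k\le\frac2k.
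\end{equation}
The integrand on the left is nonnegative by~\eqref{mono}. So $\|u_k-u\|_{\mathcal E}\to0$ uniformly in $y$. We claim that also
\begin{equation}\label{claim}
\sup_{y\in P}\int_{\{d(y)>\delta\}}\min\{1,|v_k(y)-w_k(y)|\}\to0.
\end{equation}

Otherwise the integrals stay away from zero along a subsequence, at points $y_k\to y$. Evaluate all functions at $y_k$. After a further extraction, the following hold at a.e. $\omega$: the laws and $\theta(y_k)$ converge, the conclusions of Lemma~\ref{Lcont} hold, and the integrand on the left of~\eqref{key} tends to zero. Fix such an $\omega$. If $d(y)=0$, then $d(y_k)\le\delta$ for large $k$. If $d(y)>0$, consider any subsequence along which $\tau_k\to\tau$. Then $|\tau|<d(y)$. By Lemma~\ref{Lpt}(ii), $\theta_k$ has a finite limit, and $w_k$ tends to a vector whose modulus lies in no plateau. By Lemma~\ref{Lpt}(iii) and (i), $v_k-w_k\to0$. Dominated convergence now gives a contradiction, so~\eqref{claim} holds.

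Finally, $|\phi_k|\le d\le1$ and $\phi_k=0$ on $\{d\le\delta\}$. Using~\eqref{claim}, we get, uniformly in $y$,
\[
\int_\Sigma d\min\{1,|v_k-v|\}\ge\int_\Sigma|\phi_k|^2-o(1)\ge c_m\int_\Sigma d^2-2\delta|\Sigma|-o(1).
\]
We take $\bar\theta=\theta_k$ with $k$ large.
\end{proof}

\begin{proposition}\label{sel}
Let $\theta^1$ be admissible, with subsolutions $u^1(y)$, and let $\varepsilon\in(0,1)$. There is a map $\mathscr S\colon P\to\W$, continuous into the weak topology, with the following properties. For every $y$, the function $u=\mathscr S(y)$ is a weak limit of subsolutions, $\|u-u^1(y)\|_{\mathcal E}\le\varepsilon$, and there is $\xi$ such that
\[
(u,\xi)\in\mathscr R_y,\qquad\xi\in\mu_y(|v|)\Sgn v\quad\text{a.e. in }\Sigma.
\]
\end{proposition}

\begin{proof}
The proof has three steps.

\smallskip\noindent
{\bf Step 1.} {\it Construction of $\mathscr S$.}

Given $\theta^n$, let $\theta^{n+1}$ come from Lemma~\ref{Lpert} with an accuracy $\varepsilon_n\le2^{-n}\varepsilon$ so small that
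\begin{equation}\label{orth}
|\langle Z_y(v^j(y)),v^{n+1}(y)-v^n(y)\rangle|\le2^{-n}\qquad(j\le n,\ y\in P).
\end{equation}
This is possible for two reasons. First, the functions $Z_y(v^j(y))$ with $j\le n$ form a compact subset of $Y^*$, by Lemma~\ref{Lcont}. Second, a bounded sequence in $\W$ with zero initial data converges weakly to zero if it tends to zero in $\|\cdot\|_{\mathcal E}$.

The functions $u^n(y)$ stay in a fixed ball of $\W$ and converge in $\|\cdot\|_{\mathcal E}$, uniformly in $y$. Let $\mathscr S(y)$ be the limit. On that ball the weak topologies of $\W$ and $\HH$ agree. Hence $u^n(y)\wto\mathscr S(y)$, and $\mathscr S$ inherits weak continuity from the maps $u^n$.

\smallskip\noindent
{\bf Step 2.} {\it For each fixed $y$, the defects $d^n$ tend to zero in $L^2$.}

We omit $y$. Summing~\eqref{orth} gives $|\langle Z(v^n),v-v^n\rangle|\le2^{1-n}$. Since $v^n\wto v$, the nonnegative functions
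\[
I_n=(Z(v^n)-Z(v))\cdot(v^n-v)
\]
tend to zero in $L^1$. Every subsequence has a further subsequence along which $I_n+I_{n+1}\to0$ a.e. By Lemma~\ref{Lpt}(iii) and (i), at a.e. point one of the following then occurs:
\begin{enumerate}
\item[(a)] $|v|$ lies in no plateau, and both $v^n$ and $v^{n+1}$ tend to $v$;
\item[(b)] $|v|$ lies in a plateau, and both $\mu^-(|v^n|)$ and $\mu^+(|v^n|)$ tend to $\mu(|v|)$, so that $d^n\to0$.
\end{enumerate}
In either case $d^n\min\{1,|v^{n+1}-v^n|\}\to0$. The lower bound in Lemma~\ref{Lpert} gives $\int_\Sigma(d^n)^2\to0$.

\smallskip\noindent
{\bf Step 3.} {\it The limit satisfies the law.}

Pass to a subsequence such that $\xi^n\wto\xi$, $d^n\to0$ a.e., and (a) or (b) holds a.e. By (P3), $(u,\xi)\in\mathscr R_y$. Put $\ell_n=\kappa_{\theta^n}(|v^n|)$. Where $v\ne0$, we have $\ell_n\to\mu(|v|)$. This follows from $d^n\to0$ in case (a), and it is immediate in case (b). Where $v=0$, we have $\ell_n\le\mu^+(|v^n|)\to\mu(0)$. Since $|\xi^n|\le\ell_n$, Mazur's lemma gives $|\xi|\le\mu(|v|)$ a.e.

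Furthermore, $\chi_n:=\min\{\ell_n,\mu(|v|)\}\hat v$ converges to $\mu(|v|)\hat v$ in $Y^*$, and $\chi_n\cdot v^n\le\ell_n|v^n|=\xi^n\cdot v^n$. By (P3),
\[
\int_\Sigma\mu(|v|)|v|=\lim\langle\chi_n,v^n\rangle\le\limsup\langle\xi^n,v^n\rangle\le\int_\Sigma\xi\cdot v.
\]
Hence $\xi\cdot v=\mu(|v|)|v|$ a.e. Together with $|\xi|\le\mu(|v|)$, this says that $\xi\in\mu(|v|)\Sgn v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $z\in\W$, let $\mathscr N(z)$ be the subdifferential of $\dist(\cdot,\mathscr M(z))$ at $z'$. It is a nonempty convex subset of the unit ball of $\HH$, and it equals $\{0\}$ under H($0$)(ii). Under H($0$)(i), $z_k\wto z$ implies $z_k'\to z'$ in $\HH$, and Mosco convergence implies pointwise convergence of the distance functions. Thus $\mathscr N$ has sequentially weakly closed graph.

Fix $\Lambda>0$, and let $\mathcal D_2$ be the closed convex hull of the range of $f-\mathscr G-\Lambda\mathscr N$. Choose $\mathcal D_1$ large enough to contain the function $u$ of every subsolution. Apply Proposition~\ref{sel} with $\theta^1=0$. The map
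\[
\mathcal Q(z,g)=\{\mathscr S(z,g)\}\times\big(f-\mathscr G(z)-\Lambda\mathscr N(z)\big)
\]
satisfies the assumptions of Theorem~\ref{KFG} on $P$. A fixed point gives $u$, $\xi$, $\eta\in\mathscr G(u)$ and $n\in\mathscr N(u)$ that satisfy the initial conditions,~\eqref{law} and
\[
u''+Au+\gamma^*\xi+\eta-f=-\Lambda n.
\]
Lemma~\ref{LP} gives the regularity and the energy equality. Under H($0$)(ii) the proof is complete.

Under H($0$)(i) we have $\|u'\|_\HH\le C\|v\|_Y$. So~\eqref{energy} and~\eqref{growth} give
\[
\Lambda(n,u')_\HH\le E_u(0)+(f-\eta,u')_\HH-\langle\xi,v\rangle\le C_0,
\]
with $C_0$ independent of $\Lambda$. Suppose that $u'\notin\mathscr M(u)$, and let $\pi$ be its projection onto this set. Then $n=(u'-\pi)/\|u'-\pi\|_\HH$ and
\[
(n,u')_\HH\ge(n,\pi)_\HH\ge(n,d_0n)_\HH=d_0.
\]
This is impossible if $\Lambda>C_0/d_0$. For such $\Lambda$ we have $u'\in\mathscr M(u)$, and $n$ is normal to $\mathscr M(u)$ at $u'$. This is~\eqref{qvi}.
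\end{proof}

\section{Particular cases}\label{S3}

We begin with the model example of~\cite{ZR}, in which the $p$-Laplacian may now be replaced by a nonmonotone operator.

\begin{corollary}\label{diff}
Let $\Omega\subset\R^m$ be bounded and open, $p\ge2$, $V=W_0^{1,p}(\Omega)$, $H=L^2(\Omega)$, $\Gamma=\Omega$, $\gamma=\nabla$ and $A=0$. Under {\rm H($\mu$), H($\mathscr G$)} and {\rm H($\mathscr M$)}, Problem~\ref{P} is solvable for all data.
\end{corollary}

\begin{proof}
Conditions H($V$) and H($0$)(i) are clear. Let $s_k=\cos(k\,a\cdot x)$ and $\chi\in C_c^\infty(\Sigma)$. Test~\eqref{lin} with $w_k=k^{-1}\chi\sin(k\,a\cdot x)$. The functions $w_k$, $\partial_tw_k$ and $\nabla w_k-\chi s_ka$ tend to zero uniformly. Hence $\int\chi s_k\,a\cdot\xi_k\to0$, which gives H($\gamma$).
\end{proof}

Next we consider the hyperbolic case. Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with outer normal $\nu$. The contact surface $\Gamma$ is a nonempty relatively open subset of $\partial\Omega$, near each point of which $\partial\Omega$ is smooth. Let $\Gamma_D\subset\partial\Omega\setminus\Gamma$ be measurable. We normalize the density and the shear modulus to $1$, so that
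\[
\sigma(u)=\nabla u+\nabla u^{T}+\lambda(\dv u)I,\qquad3\lambda+2>0.
\]
Put $H=L^2(\Omega;\R^3)$, $\langle Au,w\rangle=\int_\Omega\sigma(u):\nabla w$ and
\[
V=\{w\in H^1(\Omega;\R^3)\mid w=0\text{ on }\Gamma_D,\ w\cdot\nu=0\text{ on }\Gamma\}.
\]
Let $\gamma$ be the trace on $\Gamma$. We identify the tangent planes with $\R^2$ through an orthonormal frame that is continuous on an open subset of full measure. With $\mathscr M\equiv\HH$ and $\mathscr G\equiv\{0\}$, Problem~\ref{P} is the weak form of
\begin{equation}\label{elast}
\begin{aligned}
&u_{tt}=\dv\sigma(u)+f&&\text{in }\Omega,\\
&u\cdot\nu=0,\quad-(\sigma(u)\nu)_\tau\in\mu[u](x,t,|u_t|)\Sgn u_t&&\text{on }\Gamma,
\end{aligned}
\end{equation}
where the subscript $\tau$ denotes the tangential part. The body is clamped on $\Gamma_D$ and traction free on the rest of the boundary. The trace is compact from $\W$ to $L^1(\Sigma;\R^2)$. So Remark~\ref{rem} covers laws $\mu_0(x,t,u,|u_t|)$ that are merely continuous in the slip and the slip rate.

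\begin{theorem}\label{Tel}
Let $1<p\le4$ and assume {\rm H($\mu$)}. For all $(u_0,u_1,f)\in V\times H\times\HH$, problem~\eqref{elast} has a weak solution $u\in C([0,T];V)\cap C^1([0,T];H)$ with slip rate in $L^p(\Sigma)$. It satisfies the energy equality.
\end{theorem}

\begin{proof}
The trace theorem and Korn's inequality give the boundedness of $\gamma$ and H($V$), and H($0$)(ii) holds. It remains to verify H($\gamma$). We use shear waves that travel along $\Gamma$ slightly below the shear speed. They decay into the body and exert almost no traction.

\smallskip\noindent
{\bf Step 1.} {\it A reciprocity formula.}

Let $w$ be smooth, tangential on $\Gamma$, and supported in a thin neighborhood of a compact subset of $\Sigma$. Test~\eqref{lin} with $w_t$, and integrate by parts in space and then in time. This gives
\begin{equation}\label{recip}
\int_\Sigma\xi\cdot w_t=\int_0^T\!\!\int_\Omega\big(g\cdot w_t+u_t\cdot(w_{tt}-\dv\sigma(w))\big)+\int_\Sigma\sigma(w)\nu\cdot v.
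\end{equation}

\smallskip\noindent
{\bf Step 2.} {\it The surface waves.}

Let $\rho$ be the distance to $\partial\Omega$ and $\pi$ the nearest point projection. Both are smooth in $\overline\Omega$ near $\Gamma$. A unit vector $a$ corresponds to a unit tangent field that is continuous on an open set of full measure. Fix $\delta\in(0,1)$. We cover almost all of $\Gamma$ by disjoint open patches $U_j$, with constant vectors $b_j\in\R^3$, so that on $U_j$
\[
|b_j\times\nabla\rho-a|\le\delta,\qquad|b_j\times\nabla\rho|^2=1+\alpha^2,\qquad\delta/2\le\alpha(x)\le\delta.
\]
To do so, choose $b_j$ with $b_j\times\nabla\rho=(1+\delta^2/2)^{1/2}a$ at the center of a sufficiently small patch.

Let $\chi\in C_c^\infty(U_j\times(0,T))$, extended smoothly to a thin collar over $U_j$. Define
\[
\varphi=t+b_j\cdot\pi(x)+i\,\alpha(\pi(x))\rho(x),\qquad W_k=-k^{-2}\nabla(\chi e^{ik\varphi})\times\nabla\rho.
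\]
Then $W_k=k^{-1}e^{ik\varphi}c_k$, where $c_k=-(i\chi\nabla\varphi+k^{-1}\nabla\chi)\times\nabla\rho$ is bounded together with its derivatives. We have $W_k\cdot\nabla\rho=0$ and $\dv W_k=0$, so $\dv\sigma(W_k)=\Delta W_k$.

On $\Gamma$, the vector $\nabla\varphi$ is the tangential part of $b_j$ plus $i\alpha\nabla\rho$. Hence $\nabla\varphi\cdot\nabla\varphi=1+O(\rho)$, and
\[
|\partial_tW_k|+|(\partial_t^2-\Delta)W_k|\le C(1+k\rho)e^{-k\delta\rho/2}.
\]
So both functions tend to zero in $L^2(\Omega\times(0,T))$. On $\Gamma$ we have $c_k\cdot\nu=0$ and $|\nabla\varphi\cdot\nu|=\alpha$. Therefore
\[
\partial_tW_k=\chi e^{ik(t+b_j\cdot x)}\,b_j\times\nabla\rho+O(1/k),\qquad|\sigma(W_k)\nu|\le2\delta|\chi|+O(1/k).
\]

\smallskip\noindent
{\bf Step 3.} {\it Verification of {\rm H($\gamma$)}.}

Put $s_k^\delta=\cos(k(t+b_j\cdot x))$ on $U_j\times(0,T)$. Then $s_k^\delta\wto0$ and $(s_k^\delta)^2\wto\frac12$ as $k\to\infty$. Let $\Xi_R$ be the set of multipliers of the solutions $(u,\xi,g)$ of~\eqref{lin} with norm at most $R$. Insert finite sums of the functions $\operatorname{Re}W_k$ into~\eqref{recip}. We obtain
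\[
\limsup_{k\to\infty}\ \sup_{\xi\in\Xi_R}\Big|\int_\Sigma\chi s_k^\delta\,a\cdot\xi\Big|\le C_R\,\delta\,\|\chi\|_\infty
\]
for smooth $\chi$ with compact support in $\bigcup_jU_j\times(0,T)$. Here $C_R$ is a bound for $\|\xi\|_{L^1}+2\|v\|_{L^1}$, so it is independent of $\delta$ and $\chi$. By approximation in $L^p$, the estimate holds for all $\chi\in L^\infty(\Sigma)$.

Take a countable set of bounded functions $\chi$ that is dense in $L^p$ and in $L^2$, and let $R$ range over the integers. A diagonal sequence $s_{k_n}^{1/n}$ then satisfies H($\gamma$).
\end{proof}

Finally, let $\Omega\subset\R^2$ be bounded and open. Let $V$ and $H$ be the closures of the smooth, compactly supported, solenoidal fields in $W^{1,p}$ and $L^2$. Take $\Gamma=\Omega$, $A=0$, and let $\gamma=\mathrm D$ be the symmetric gradient. Its values lie in the two-dimensional space of symmetric trace-free matrices.

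\begin{theorem}\label{Tfl}
Let $p\ge2$, and let $\mu_0(x,t,U,r)\ge0$ be a Carath\'eodory function with the bounds~\eqref{growth}. For all $U_0\in H$ and $f\in\HH$ there are $U\in C([0,T];H)\cap L^p(0,T;V)$ and $\xi\in Y^*$ such that $U(0)=U_0$ and
\[
U'+(U\cdot\nabla)U-\dv\xi=f\ \text{ in }L^{p'}(0,T;V^*),\qquad\xi\in\mu_0(x,t,U,|\mathrm DU|)\Sgn\mathrm DU\ \text{ a.e.}
\]
\end{theorem}

\begin{proof}
Put $U=u'$, $u_0=0$ and $u_1=U_0$. By the inequalities of Korn and Ladyzhenskaya, $z\mapsto z'$ is bounded from $\W$ to $L^4(\Sigma)$. It is compact into $L^2(\Sigma)$ by the Aubin--Lions lemma. So $\mu_z=\mu_0(\cdot,z',\cdot)$ satisfies H($\mu$). Let $\mathscr R_z$ consist of the pairs $(u,\xi)$ with these initial data such that
\[
U'+(z'\cdot\nabla)U-\dv\xi=f.
\]
The convective term has norm at most $C\|z'\|_{L^4}\|U\|_{L^4}$ in $L^{p'}(0,T;V^*)$, and it vanishes when tested with $U$. The usual energy equality therefore gives (P1). The Galerkin argument of Lemma~\ref{LP} gives subsolutions with $\|U\|_{L^4}\le R_1$, where $R_1$ is independent of $z$. If also $\|z'\|_{L^4}\le R_1$, they satisfy $\|u\|_\W\le R_2$. Thus (P2) holds on the convex, weakly compact set
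\[
P=\{z\in\W\mid\|z'\|_{L^4}\le R_1,\ \|z\|_\W\le R_2\}.
\]

The strong convergence of $z_k'$ in $L^2$ gives the closedness in (P3). The inequality in (P3) follows from $\langle\xi,\mathrm DU\rangle=(f,U)_\HH+\frac12\|U_0\|_H^2-\frac12\|U(T)\|_H^2$.

For (P4), write a symmetric trace-free matrix of norm one as $a=(b\otimes b^\perp+b^\perp\otimes b)/\sqrt2$ with $|b|=1$. Let $s_k=\cos(k\,b\cdot x)$ and $\chi\in C_c^\infty(\Sigma)$, and test the equation with $w_k=-\sqrt2\,k^{-2}\nabla^\perp(\chi s_k)$. The functions $w_k$, $\partial_tw_k$ and $\mathrm Dw_k-\chi s_ka$ tend to zero uniformly, while the convective terms are bounded in $L^1$. This proves (P4).

Proposition~\ref{sel} now gives a continuous map $\mathscr S\colon P\to P$. It has a fixed point by Theorem~\ref{KFG}, and this is the required solution.
\end{proof}

\section{Nonlinear and nonsmooth optimal control problems}\label{S4}

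In this section $\mathscr M\equiv\HH$, $\mathscr G\equiv\{0\}$, and the initial data are fixed. The controls are the load $f$ and the law $\mu=\mu(\omega,r)$, which is now independent of the solution. All laws satisfy H($\mu$) with the same constants. Let $S(\mu,f)$ be the set of functions $u$ that solve Problem~\ref{P}. Let $\widehat S(\mu,f)\supset S(\mu,f)$ be the solution set for the relaxed law
\[
\xi\in[\mu^-(|v|),\mu^+(|v|)]\Sgn v.
\]
We compare laws only through their envelopes, by means of
\[
\varrho(\mu,\bar\mu)=\operatorname*{ess\,sup}_{\omega}\ \sup_{r\ge0}\ \max\{|\mu^--\bar\mu^-|,|\mu^+-\bar\mu^+|\}.
\]
As in~\cite{ZR}, the cost is an infimum over the solution set.

\begin{problem}\label{Pc}
Minimize $\mathcal C(\mu,f):=\inf_{u\in S(\mu,f)}h(u)$ over $(\mu,f)\in\mathcal U$.
\end{problem}

We make the following assumptions.
\begin{enumerate}
\item[H($h$):] $h$ is bounded below and uniformly continuous on bounded sets with respect to $\|\cdot\|_{\mathcal E}$.
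\item[H($\mathcal U$):] $\mathcal U$ is nonempty and sequentially compact for $\varrho(\mu,\bar\mu)+\|f-\bar f\|_\HH$.
\end{enumerate}

\begin{theorem}\label{control}
Assume {\rm H($V$), H($\gamma$), H($h$)} and {\rm H($\mathcal U$)}.
\begin{enumerate}
\item[(i)] For loads in a bounded subset of $\HH$, there is a constant $C$ such that every $u\in\widehat S(\mu,f)$ satisfies
\[
\inf_{\bar u\in S(\bar\mu,\bar f)}\|u-\bar u\|_{\mathcal E}\le\|f-\bar f\|_{L^1(0,T;H)}+C\varrho(\mu,\bar\mu)^{1/2}.
\]
In particular, $S(\mu,f)$ is dense in $\widehat S(\mu,f)$.

\item[(ii)] Problem~\ref{Pc} has a solution. If $\mu$ and $\bar\mu$ have the same envelopes, then $\mathcal C(\mu,f)=\mathcal C(\bar\mu,f)$ for all $f$.

\item[(iii)] In the elastic problem~\eqref{elast}, let $\mu=\mu(r)$ be any law satisfying {\rm H($\mu$)} that is not monotone. There are data $(u_0,u_1,f)$ for which $S(\mu,f)$ is not closed in $\|\cdot\|_{\mathcal E}$. In particular, this set is infinite.
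\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\xi=\ell n$ with measurable $n\in\Sgn v$ and $\ell\in[\mu^-(|v|),\mu^+(|v|)]$. Let $\bar\ell$ be the point of $[\bar\mu^-(|v|),\bar\mu^+(|v|)]$ nearest to $\ell$. Then $|\ell-\bar\ell|\le\varrho(\mu,\bar\mu)$. Let $\bar\kappa_\theta$ be the monotone laws formed from $\bar\mu$. Choose measurable $\theta_k$ with $\bar\kappa_{\theta_k}(|v|)\to\bar\ell$ a.e. Then $\chi_k:=\bar\kappa_{\theta_k}(|v|)n$ converges to $\bar\ell n$ in $Y^*$.

Let $(u_k,\xi_k)$ be the subsolution for $\bar\mu$, $\bar f$ and $\theta_k$. By~\eqref{mono},
\[
-(\xi_k-\xi)\cdot(v_k-v)\le|\chi_k-\xi|\,|v_k-v|.
\]
The energy equality and~\eqref{growth} bound $v$ and $v_k$ in $Y$. Hence
\[
E_{u_k-u}(t)\le C\varrho(\mu,\bar\mu)+o(1)+\int_0^t\|f-\bar f\|_H\,(2E_{u_k-u})^{1/2}.
\]
The Gronwall--Bihari inequality gives the asserted bound for $\limsup\|u_k-u\|_{\mathcal E}$. By Proposition~\ref{sel}, with $P$ a single point, each $u_k$ is a limit of elements of $S(\bar\mu,\bar f)$.

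(ii) The solution sets are nonempty and are uniformly bounded for bounded loads. By (i), applied in both directions, $\mathcal C$ is continuous for $\varrho(\mu,\bar\mu)+\|f-\bar f\|_\HH$. Both claims follow.

(iii) There is an open interval $I\subset(0,\infty)$ on which $\mu<\mu^+$. The space $\{w\in V\mid Aw\in H\}$ is dense in $V$, so it contains a function with nonzero trace. A suitable multiple $u_1$ of this function has $|\gamma u_1|\in I$ on a set of positive measure. Put $\xi=\mu^+(|\gamma u_1|)\widehat{\gamma u_1}$, and let $u_0\in V$ solve $Au_0+u_0=-\gamma^*\xi$. Then $u=u_0+tu_1$ belongs to $\widehat S(\mu,f)$ for $f=-u_0+tAu_1$.

Since $\gamma$ has dense range, $\xi$ is the only multiplier for $u$, and it violates~\eqref{law}. So $u\notin S(\mu,f)$, while $u$ lies in the closure of this set by (i).
\end{proof}

\begin{remark}\rm
Suppose that $\mu=\mu(r)$ decreases on $[r_1,r_2]$. Replace this branch by any continuous function with the same end values and with range $[\mu(r_2),\mu(r_1)]$. The envelopes do not change. Consequently, no cost satisfying H($h$) distinguishes the two laws, even if it uses the entire velocity and strain history of the body. The shape of a weakening branch therefore cannot be identified through Problem~\ref{Pc}.
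\end{remark}

\section{Conclusions}\label{S5}

For continuous, coercive, isotropic feedback laws, the oscillation condition H($\gamma$) replaces both monotonicity and compactness. It yields a weakly continuous selection of exact solutions, and hence solutions of problems whose law depends on the solution. In the parabolic case the constraint may depend on the solution as well. We verified the condition for scalar diffusion, for planar incompressible flow, and for three-dimensional elastodynamics with a curved bilateral contact surface. In the unconstrained case with solution-independent laws, the closure of the solution set is stable in the data and depends on the law only through its envelopes.

The lower bound in~\eqref{growth} is used throughout, so bounded friction laws are covered only after a modification at large slip rates. Anisotropic laws, three-dimensional fluids, unilateral contact and constraints with empty interior are not treated here.

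\begin{thebibliography}{99}
\bibitem{AC} H.A. Antosiewicz, A. Cellina, Continuous selections and differential relations, \emph{J. Differential Equations} 19 (1975), 386--398.
\bibitem{BGMS} M. Bul\'\i\v cek, P. Gwiazda, J. M\'alek, A. \'Swierczewska-Gwiazda, On unsteady flows of implicitly constituted incompressible fluids, \emph{SIAM J. Math. Anal.} 44 (2012), 2756--2801.
\bibitem{DL} G. Duvaut, J.-L. Lions, \emph{Inequalities in Mechanics and Physics}, Springer, 1976.
\bibitem{Gl} I.L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proc. Amer. Math. Soc.} 3 (1952), 170--174.
\bibitem{Ho} K. H\"ollig, Existence of infinitely many solutions for a forward backward heat equation, \emph{Trans. Amer. Math. Soc.} 278 (1983), 299--316.
\bibitem{Io} I.R. Ionescu, Viscosity solutions for dynamic problems with slip-rate dependent friction, \emph{Quart. Appl. Math.} 60 (2002), 461--476.
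\bibitem{INW} I.R. Ionescu, Q.-L. Nguyen, S. Wolf, Slip-dependent friction in dynamic elasticity, \emph{Nonlinear Anal.} 53 (2003), 375--390.
\bibitem{KY} S. Kim, B. Yan, On Lipschitz solutions for some forward-backward parabolic equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 35 (2018), 65--100; arXiv:1506.05847.
\bibitem{KS} K. Kuttler, M. Shillor, Dynamic contact with Signorini's condition and slip rate dependent friction, \emph{Electron. J. Differential Equations} 2004, no. 83, 1--21.
\bibitem{Lions} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}, Dunod, 1969.
\bibitem{MNRR} J. M\'alek, J. Ne\v cas, M. Rokyta, M. R\r u\v zi\v cka, \emph{Weak and Measure-valued Solutions to Evolutionary PDEs}, Chapman \& Hall, 1996.
\bibitem{MOS} S. Mig\'orski, A. Ochal, M. Sofonea, \emph{Nonlinear Inclusions and Hemivariational Inequalities}, Springer, 2013.
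\bibitem{MS} S. M\"uller, V. \v Sver\'ak, Convex integration for Lipschitz mappings and counterexamples to regularity, \emph{Ann. of Math.} 157 (2003), 715--742.
\bibitem{PP} A.M. Plichko, M.M. Popov, Symmetric function spaces on atomless probability spaces, \emph{Dissertationes Math.} 306 (1990).
\bibitem{ZR} S. Zeng, V.D. R\u adulescu, A new class of evolution multivalued quasi-variational inequalities I: existence and nonsmooth optimal control, arXiv preprint, May 2024.
\bibitem{Zh} K. Zhang, On existence of weak solutions for one-dimensional forward-backward diffusion equations, \emph{J. Differential Equations} 220 (2006), 322--353.
\end{thebibliography}

\end{document}
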